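\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathfrak{sym}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\spn}{\operatorname{span}}

\title{Lie PCA:\ Sample complexity from Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity theorems of Cahill, Mixon and Parshall for Lie PCA, which cover linear and affine subspaces, ellipsoids, hyperboloids and cones.
We show that an arbitrarily small open piece of the manifold determines the Lie algebra of its symmetry group (except for cones in the plane), and then we choose the sample one point at a time.
Two applications of the Lagrange multiplier rule replace the real algebraic geometry and the matrix computations of the original argument.
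\end{abstract}

\section{Introduction}

A learning algorithm can only take advantage of a symmetry after the symmetry has been found.
In 2020, Cahill, Mixon and Parshall~\cite{CahillMP:20} proposed Lie PCA, which finds the continuous linear symmetries of a manifold from sample points and their tangent spaces.
Every sample point imposes linear equations on the unknown Lie algebra, so counting equations gives a lower bound on the sample size.
Their main result (Theorems~6, 7, 8 and~10 in~\cite{CahillMP:20}) is that generic samples attain this bound for subspaces, affine subspaces and nondegenerate quadrics centered at the origin, with the exception of a pair of crossing lines.
For each family, they pass to a normal form, determine the symmetry group, compute its Lie algebra, and prove that the equations are generically independent.
Cones are the hardest family.
There, the last step splits into cases according to the signature, and it relies on results about dimension, nonsingular points and connectivity of real algebraic sets from~\cite{CahillMS:17}.

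The same equations have since appeared in several settings.
Ennes and Tinarrage~\cite{EnnesT:23} use Lie PCA as a step in detecting orbits of compact groups, and Otto, Zolman, Kutz and Brunton~\cite{OttoZKB:23} extend it to nonlinear group actions.
Closest to our point of view, Biaggi, Draisma, Gesmundo, Maraj and Mi\v{s}inov\'{a}~\cite{BiaggiDGMM:26} show that the symmetry Lie algebra of a variety in $\mathbb{C}^d$ is cut out by the equations from any Zariski-dense subset, and that $d^2$ general points suffice for a parametrized variety.
To reach the exact real counts by that route, one must still establish Zariski density, compare the real and complex Lie algebras, and find their dimension.
We know of no proof of these counts in the literature other than the original one.

In this paper, we prove all four theorems using only calculus and linear algebra.
Rather than study a determinant on the space of all samples, we add one point at a time, as is customary in multivariate interpolation (see, e.g., Dell'Accio, Sommariva and Vianello~\cite{DellAccioSV:23}).
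For a quadric, this leaves a single question: which quadratic forms vanish on an open piece of it?
The answer is classical; see Elton~\cite{Elton:09} for forms that vanish on an entire cone.
We begin by comparing gradients, a step taken from the proof of Theorem~8 in~\cite{CahillMP:20}, where the resulting multiplier is forced to be zero.
On a cone it need not be zero, but we observe that it is an eigenvalue of a fixed matrix, and hence locally constant.
A second comparison of gradients then finishes the argument in every signature at once.
We never compute a symmetry group, and we need neither connectivity nor irreducibility nor analytic continuation.

Section~2 reduces sample complexity to a local criterion.
Section~3 checks this criterion for subspaces and quadrics, and Section~4 discusses what it says about a question posed in~\cite{CahillMP:20}.

\section{Derivation of a local criterion}

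We recall the setting of~\cite{CahillMP:20}.
Let $M\subseteq\R^d$ be a nonempty smooth embedded submanifold of codimension $k\geq1$.
Its \textbf{symmetry Lie algebra} $\sym(M)$ is the vector space of velocities $f'(0)$ of differentiable curves $f$ in the group $\{G\in\operatorname{GL}(d):GM=M\}$ with $f(0)=\operatorname{id}$.
To each set or tuple $X$ of points in $M$, associate the subspace
\[
S(X):=\{A\in\R^{d\times d}:Ax\in T_xM\text{ for every }x\text{ in }X\}.
\]
Differentiating the curve $t\mapsto f(t)x$ in $M$ shows that
\begin{equation}
\label{eq.tangent}
\sym(M)\subseteq S(X).
\end{equation}
In the other direction, we have
\begin{equation}
\label{eq.flow}
e^{tA}M\subseteq M\text{ for all }t\in\R
\quad\Longrightarrow\quad
A\in\sym(M),
\end{equation}
because the inclusions for $t$ and $-t$ together give $e^{tA}M=M$.

Call a sample $X\in M^n$ \textbf{successful} if $S(X)=\sym(M)$; this is the condition for Lie PCA to recover $\sym(M)$ from exact tangent spaces.
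The two quantities to be compared are
\begin{align*}
n^\star(M)&:=\frac{\codim\sym(M)}{k},\\
n^\circ(M)&:=\inf\{n:\text{some open dense subset of $M^n$ consists of successful samples}\}.
\end{align*}
(We allow the empty sample, for which $S(\emptyset)=\R^{d\times d}$.)
By a \textbf{patch}, we mean a nonempty relatively open subset of $M$.
Our criterion asks whether every patch determines the Lie algebra:

\begin{lemma}
\label{lem.criterion}
The following hold.
\begin{itemize}
\item[(a)]
If $S(U)\neq\sym(M)$ for some patch $U$, then $n^\circ(M)=\infty$.
\item[(b)]
If $S(U)=\sym(M)$ for every patch $U$, and $k$ divides $\codim S(X)$ for every $X\subseteq M$, then $n^\circ(M)=n^\star(M)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a)
For any $n$, every sample $X$ in the nonempty open set $U^n$ is unsuccessful, since $S(X)\supseteq S(U)\supsetneq\sym(M)$.

(b)
Write $m:=\codim\sym(M)$, and let $P_x$ be the orthogonal projection onto $(T_xM)^\perp$.
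Then $S(x_1,\ldots,x_n)$ is the kernel of the linear map
\[
A\mapsto(P_{x_1}Ax_1,\ldots,P_{x_n}Ax_n),
\]
which has rank at most $nk$ and depends continuously on the sample.
By~\eqref{eq.tangent}, the sample is successful exactly when this rank is at least $m$.
Hence $n^\circ(M)\geq m/k$, and the successful samples form an open set.

Now take $n:=m/k$, which is an integer since $m=\codim S(M)$.
For density, it suffices to find a successful sample in any product of patches $U_1\times\cdots\times U_n$.
Suppose $i\leq n$ and $x_1,\ldots,x_{i-1}$ have been chosen.
The space $S(x_1,\ldots,x_{i-1})$ has codimension at most $(i-1)k<m$, so it contains some $A\notin\sym(M)=S(U_i)$.
Choose $x_i\in U_i$ with $Ax_i\notin T_{x_i}M$.
Adding $x_i$ increases the codimension, and by divisibility, the increase is at least $k$.
After $n$ steps, the codimension has reached $nk=m$.
\end{proof}

\section{Sample complexity of subspaces and quadrics}

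Linear and affine subspaces can be handled together.
The following statement combines Theorems~6 and~7 of~\cite{CahillMP:20}; the restriction $r<d$ is needed for $n^\star(M)$ to be defined.

\begin{theorem}
\label{thm.flat}
Suppose $M=v+W$, where $v\in\R^d$ and $W\subseteq\R^d$ is a subspace of dimension $r<d$.
Then $n^\circ(M)$ and $n^\star(M)$ both equal $r$ if $v\in W$, and both equal $r+1$ if $v\notin W$.
\end{theorem}

\begin{proof}
Every tangent space is $W$, so $S(X)$ consists of the matrices that map $\spn X$ into $W$.
Thus $\codim S(X)=k\cdot\dim\spn X$.
Any patch $U$ spans $V:=\spn\{v\}+W$, since the differences of its points span $W$.
If $A\in S(U)$, then $AV\subseteq W\subseteq V$, and the exponential series gives $e^{tA}x\in x+W=M$ for every $x\in M$.
By~\eqref{eq.tangent} and~\eqref{eq.flow}, we get $S(U)=\sym(M)$, and Lemma~\ref{lem.criterion}(b) yields $n^\circ(M)=n^\star(M)=\dim V$.
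\end{proof}

We turn to the main case.
Theorems~8 and~10 of~\cite{CahillMP:20} are the cases $c=1$ and $c=0$ of the following:

\begin{theorem}
\label{thm.quadric}
Given an invertible symmetric matrix $Q\in\R^{d\times d}$ and $c\in\{0,1\}$, consider
\[
M:=\{x\in\R^d\setminus\{0\}:x^\top Qx=c\}.
\]
This set is empty exactly when $Q$ is negative definite, or $c=0$ and $Q$ is positive definite.
When it is nonempty, the following hold.
\begin{itemize}
\item[(a)]
If $c=1$, then $n^\circ(M)=n^\star(M)=\binom{d+1}{2}$.
\item[(b)]
If $c=0$ and $d\geq3$, then $n^\circ(M)=n^\star(M)=\binom{d+1}{2}-1$.
\item[(c)]
If $c=0$ and $d=2$, then $n^\star(M)=2$ and $n^\circ(M)=\infty$.
\end{itemize}
\end{theorem}

The gradient $2Qx$ of $x^\top Qx$ is nonzero on $M$, so $M$ has dimension $d-1$ and $T_xM=\{Qx\}^\perp$.
If a smooth function $g\colon\R^d\to\R$ vanishes on a patch $U$, then its gradient is orthogonal to the tangent spaces there.
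This is the Lagrange multiplier rule:
\begin{equation}
\label{eq.lagrange}
\nabla g(x)\in\spn\{Qx\}\quad\text{for every }x\in U.
\end{equation}
We apply it first to a quadratic function and then to a linear one:

\begin{lemma}
\label{lem.forms}
In the setting of Theorem~\ref{thm.quadric}, assume $c=1$ or $d\geq3$.
If $B$ is symmetric and $x^\top Bx=0$ on a patch $U$, then $B=\lambda Q$ for some $\lambda\in\R$ with $\lambda c=0$.
\end{lemma}

\begin{proof}
By~\eqref{eq.lagrange}, we may write $Bx=\lambda(x)Qx$ for $x\in U$.
The function $\lambda(x)=\langle Bx,Qx\rangle/\|Qx\|^2$ is continuous, and its values lie among the finitely many eigenvalues of $Q^{-1}B$.
After shrinking $U$, it is therefore a constant $\lambda$.
Taking any $x\in U$ gives $\lambda c=x^\top Bx=0$.

Suppose $B-\lambda Q$ has a nonzero row $w^\top$.
Then $w^\top x=0$ on $U$, so by~\eqref{eq.lagrange}, $w$ is a nonzero multiple of $Qx$ for every $x\in U$.
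This has two consequences.
First, $w^\top x=0$ becomes $x^\top Qx=0$, so $c=0$.
Second, the $(d-1)$-dimensional patch $U$ lies in the line spanned by $Q^{-1}w$, so $d\leq2$.
Together, these contradict our assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.quadric}]
By the spectral theorem, $x^\top Qx=1$ has a solution exactly when $Q$ has a positive eigenvalue, and $x^\top Qx=0$ has a nonzero solution exactly when the invertible matrix $Q$ has eigenvalues of both signs.
This settles when $M$ is empty.

For (a) and (b), define $L(A):=QA+A^\top Q$ and
\[
\mathfrak{g}:=\{A\in\R^{d\times d}:L(A)=\lambda Q\text{ for some $\lambda\in\R$ with }\lambda c=0\}.
\]
The linear map $L$ is onto the symmetric matrices, since $L(\frac12Q^{-1}B)=B$ for symmetric $B$.
Hence $\mathfrak{g}$ has codimension $\binom{d+1}{2}$ if $c=1$, and $\binom{d+1}{2}-1$ if $c=0$.
As $k=1$, it suffices by~\eqref{eq.tangent} and Lemma~\ref{lem.criterion}(b) to show that every patch $U$ satisfies
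\[
S(U)\subseteq\mathfrak{g}\subseteq\sym(M).
\]
If $A\in S(U)$, then $x^\top L(A)x=2\langle Qx,Ax\rangle=0$ on $U$, and Lemma~\ref{lem.forms} gives $A\in\mathfrak{g}$.
If $A\in\mathfrak{g}$ and $x\in M$, then $y(t):=e^{tA}x$ is nonzero and satisfies
\[
\frac{d}{dt}\,y^\top Qy=y^\top L(A)y=\lambda\,y^\top Qy.
\]
Thus $y^\top Qy=ce^{\lambda t}$, which equals $c$ because $\lambda c=0$.
So $y(t)\in M$ for all $t$, and $A\in\sym(M)$ by~\eqref{eq.flow}.

For (c), the form $x^\top Qx$ is a product of two independent linear forms, so there is a basis $u,v$ of $\R^2$ with $M=(\spn\{u\}\cup\spn\{v\})\setminus\{0\}$.
Here $T_xM=\spn\{x\}$, so $Ax\in T_xM$ says that $x$ is an eigenvector of $A$.
Thus $S(M)$ consists of the matrices that are diagonal in this basis.
Their exponentials preserve $M$, so $\sym(M)=S(M)$ by~\eqref{eq.tangent} and~\eqref{eq.flow}, and $n^\star(M)=2$.
However, the patch $U:=\spn\{u\}\setminus\{0\}$ has $\codim S(U)=1$, and Lemma~\ref{lem.criterion}(a) gives $n^\circ(M)=\infty$.
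\end{proof}

\section{Discussion}

We obtained the sample complexity theorems of~\cite{CahillMP:20} from a single criterion, which also bears on their question of which manifolds satisfy $n^\circ(M)=n^\star(M)$.
For hypersurfaces, the divisibility hypothesis is automatic, so Lemma~\ref{lem.criterion} is a dichotomy: equality holds if $S(U)=\sym(M)$ for every patch $U$, and $n^\circ(M)=\infty$ otherwise.
In higher codimension, the condition on patches is not enough.
For example, let $M$ be the unit circle in a coordinate plane of $\R^3$.
Every patch $U$ spans this plane, and so by Lemma~\ref{lem.forms}, $S(U)$ consists of the matrices that preserve the plane and act antisymmetrically on it.
Then $S(U)=\sym(M)$ by~\eqref{eq.tangent} and~\eqref{eq.flow}, yet $n^\star(M)=5/2$ is not an integer.
A natural next step is to find geometric conditions under which $n^\circ(M)=\lceil n^\star(M)\rceil$.

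\end{document}
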